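# ON THE NEARLY MINIMAX CHARACTER OF THE EMPIRICAL DISTRIBUTION, UNIFORMLY IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a probability distribution $P$ on a measurable space, and let $P_n$ be their empirical distribution. Let $\mathcal A$ be a countable class of measurable sets, at least one of which is neither empty nor the whole space. For a real function $\xi$ on $\mathcal A$ write $\|\xi\|=\sup_A|\xi(A)|$. An *estimator* $T$ assigns to each $A\in\mathcal A$ a real number $T(A)$, measurably in the observations. It may be randomized, and it need not be a measure. Define

$$R_n=\sup_P E\|P_n-P\|,\qquad R_n^*=\inf_T\sup_P E\|T-P\|.$$

Let $d$ be the Vapnik–Chervonenkis dimension of $\mathcal A$, or $1$ if that dimension is zero. The leading example is the class of orthants $\{y:y_j<x_j,\ 1\le j\le m\}$ with rational corners in $m$-space. There $d=m$, and $\|P_n-P\|$ is the deviation $D_n$ studied by Kiefer and Wolfowitz [1]. Our main result is the following.

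**THEOREM 1.** *There is an absolute constant $C$ such that, for all $\mathcal A$ and all $n$,*

$$R_n\le R_n^*+C\,(R_n^*)^{5/3}\log^3(e/R_n^*).\tag{1.1}$$

*Moreover, if $d\le n$ and $\ell=\log(en/d)$, then for every $P$ and every estimator $T$,*

$$\sup_{Q:\ \|Q-P\|\le C(d\ell/n)^{1/3}}E_Q\|T-Q\|\ \ge\ E_P\|P_n-P\|-C(d/n)^{5/6}\ell^3.\tag{1.2}$$

Thus, whenever $P$ can be estimated accurately at all, $P_n$ is minimax to within a factor close to one, and the closeness depends on the accuracy alone. Some accuracy is needed: if $d/n\to\infty$ then $R_n\to1$, while the constant estimator $1/2$ shows that $R_n^*\le1/2$.

In a note added in proof, [1] announces that the empirical distribution function is asymptotically optimal for $m>1$, although the law of $D_n$ is unknown and depends on $P$. The case $m=1$ is in [2], and the announced result appeared in [3]. Millar [4] and later authors (see [5, §3.11]) extended it to general classes. These theorems admit more general loss functions than ours, but they hold the class fixed while $n\to\infty$.

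When the class may vary with $n$, it is known that $R_n$ and $R_n^*$ are both of order $\min\{1,(d/n)^{1/2}\}$ (see [6] and (2.2) below), which leaves a constant factor between them. The sharp constant is known for the class of all subsets of a finite set [7], where the loss is a sum over the points. We know of no earlier proof that the ratio tends to one for orthants whenever $m=o(n)$.

Shrinkage of a binomial proportion [8] suggests that the best exponent in (1.1) should be $2$. Our second result shows that it is $5/3$.

**THEOREM 2.** *There are an absolute constant $c>0$, and a sequence of classes on finite spaces with corresponding sample sizes, along which $R_n^*\to0$ and*

$$R_n\ge R_n^*+c\,(R_n^*)^{5/3}.\tag{1.3}$$

The third result concerns confidence bands. It is uniform in the confidence level as well as in the class.

**THEOREM 3.** *There are absolute constants $C$ and $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/3$. Suppose that some estimator based on $n$ observations satisfies*

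$$\Pr\{\|T-P\|>\epsilon\}\le\delta\quad\text{for all }P.\tag{1.4}$$

*Then $P_{n'}$ satisfies (1.4) for every integer $n'\ge n\,[1+C\epsilon^{1/3}\log^{3/2}(1/\epsilon)]$.*

For distribution functions we obtain the asymptotic form of the minimax risk.

**THEOREM 4.** *For the orthants of $m$-space and $n\ge m$,*

$$1\le R_n/R_n^*\le1+C(m/n)^{1/3}\log^3(en/m),$$

*with $C$ absolute. There is a number $\kappa>0$, with $\pi/4\le\kappa^2\le2\log2$, such that $R_n^*\sim R_n\sim\kappa(m/n)^{1/2}$ whenever $m\to\infty$ and $m/n\to0$.*

We do not determine $\kappa$, the best power of the logarithm in (1.1), or the best exponent in Theorem 3. The classes of Theorem 2 are specially constructed, and the estimator used there is not a measure. For orthants a better exponent may hold.

As in [2] and [3], the proof of Theorem 1 uses a uniform prior on a multinomial simplex. Here, however, the cells are points drawn at random from $P$, about $(n^2d)^{1/3}$ in number. We also need a Gaussian approximation for maxima (Lemma 1). Its use of log-concavity and Fisher information is taken from recent work on the central limit theorem for rectangles [9], [10], [11]. The bounds stated there give no information when the logarithm of the dimension is proportional to the sample size, so we prove the lemma in full.

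**2. Proof of Theorem 1.** The letters $C$ and $c$ denote positive absolute constants which may change from one occurrence to the next. For a vector $x$, $\max x$ is its largest coordinate and $|x|$ its maximum norm.

We use three known facts. First, if (1.4) holds with $\epsilon$ below an absolute constant and $\delta\le1/3$, then

$$n\ge c\,(d+\log(1/\delta))/\epsilon^2.\tag{2.1}$$

This is the lower bound for estimating a distribution on $\max(d,2)$ points in total variation [12]. It is applied to a shattered set or, if $d=1$, to two points separated by a member of $\mathcal A$. By Markov's inequality it gives

$$R_n^*\ge c\min\{1,(d/n)^{1/2}\}.\tag{2.2}$$

Second [13, Chapters 12 and 13], $\mathcal A$ has at most $(eK/d)^d$ traces on $K\ge d$ points, and

$$\Pr\{\|P_K-P\|>t\}\le8(eK/d)^de^{-Kt^2/32}.\tag{2.3}$$

Third, let $\xi_1,\dots,\xi_N$ be independent, identically distributed, centered vectors in $p$-space, with $E\exp(|\xi_{1j}|/B)\le2$ for each $j$. Let $\max(1,\log p)\le L\le N$ and $Y=N^{-1/2}\sum\xi_i$. Bernstein's inequality gives

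$$E|Y|^2\le CB^2L,\qquad\Pr\{|Y|>CBL^{1/2}\}\le e^{-2L}.\tag{2.4}$$

The same bounds hold for the centered Gaussian vector $G$ with the covariance of $Y$. In every application $B$ will be an absolute constant.

**LEMMA 1.** *Under the hypotheses of (2.4), for every fixed vector $b$,*

$$|E\max(b+Y)-E\max(b+G)|\le CB\,LN^{-1/2}\log^2(eN/L).$$

*Proof.* Take $B=1$ and $\tau=4\log(eN/L)$. Let $\xi''_{ij}$ be $\xi_{ij}1\{|\xi_{ij}|>\tau\}$ minus its mean, and let $\xi'=\xi-\xi''$. Then $E[(\xi_{ij}'')^2\exp(|\xi_{ij}''|/2)]\le CL/N$. Hence $E\exp(\pm\xi''_{ij}/2)\le1+CL/N$, and $E|\sum_i\xi_i''|\le CL$. The Gaussian counterpart of $\xi''$ has expected norm at most $CLN^{-1/2}$.

We may therefore replace $\xi$ by $\xi'$, and let $G$ have the covariance $\Sigma$ of $\xi_1'$. Put $V_i=N^{-1/2}\xi_i'$, so that $|V_i|\le\beta=2\tau N^{-1/2}$.

We next make the number of terms Poisson. Let $S_j=V_1+\dots+V_j$ and $a_j=E\max(b+S_j)$. By Jensen's inequality, $a_j$ and $E|S_j|$ are nondecreasing. For $1\le i\le j$ we have $S_j=E[(j/i)S_i\mid S_j]$, and so $a_j\le a_i+(j/i-1)E|S_i|$. Also $a_N\le a_0+E|S_N|$. Together these give

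$$|a_j-a_N|\le2|j/N-1|\,E|S_N|\qquad(j\ge0).$$

Replacing $N$ by a Poisson variable of mean $N$ thus changes $a_N$ by at most $C(L/N)^{1/2}$.

Define

$$f_0(x)=2\beta\log\sum_je^{x_j/(2\beta)},\qquad f_t(x)=Ef_0(x+t^{1/2}G),\qquad w_j=\partial f_t/\partial x_j.$$

The functions $\pi_j=\partial f_0/\partial x_j$ are positive and log-concave, and their sum is one. By Prékopa's theorem the same is true of the $w_j$. Fix $x$, and $v$ with $|v|\le\beta$. The numbers $\lambda_j=\langle\nabla\log w_j(x),v\rangle$ lie in $[-1,1]$, because $|\langle\nabla\pi_j,v\rangle|\le\pi_j$. For $0\le u\le1$, log-concavity gives

$$r_j(u):=w_j(x+uv)-w_j(x)(1+u\lambda_j)\le w_j(x)(e^{u\lambda_j}-1-u\lambda_j)\le u^2w_j(x)\lambda_j^2.$$

Since $\sum r_j(u)=0$, it follows that $\sum|r_j(u)|\le2u^2\sum w_j(x)\lambda_j^2$. The remainder after the quadratic term in the Taylor expansion of $f_t(x+v)$ equals $\int_0^1\sum v_jr_j(u)\,du$. Its absolute value is therefore at most

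$$\beta\sum_jw_j(x)\lambda_j^2.\tag{2.5}$$

Write $G=\Sigma^{1/2}g$ with $g$ standard normal. Integration by parts shows that $z_j=t^{1/2}\Sigma^{1/2}\nabla\log w_j(x)$ is the mean of $g$ under the weight $\pi_j(x+t^{1/2}G)/w_j(x)$. This weight is at most $1/w_j(x)$. Jensen's inequality, applied to $\exp\langle z_j,g\rangle$, then gives $\langle z_j,z_j\rangle\le2\log(1/w_j(x))$. With $v=V_1$ we obtain, for every $x$,

$$N\,E\sum_jw_j(x)\lambda_j^2\le\frac2t\sum_jw_j(x)\log\frac1{w_j(x)}\le\frac{2L}t.\tag{2.6}$$

Let $Y_t$ be the sum of a Poisson number, of mean $N(1-t)$, of the $V_i$. Put $t_0=L/N$ and $\phi(t)=Ef_{t_0+t}(b+Y_t)$. With $f=f_{t_0+t}$, $x=b+Y_t$, and $V$ an independent copy of $V_1$,

$$\phi'(t)=-N\,E\big[f(x+V)-f(x)-\langle\nabla f(x),V\rangle-\tfrac12\langle V,\nabla^2f(x)V\rangle\big].$$

By (2.5) and (2.6), $|\phi(1)-\phi(0)|\le2\beta L\log(1+N/L)$. Finally $\phi(1)=Ef_{t_0}(b+G)$, and $|f_{t_0}(x)-\max x|\le2\beta L+C(t_0L)^{1/2}$ for all $x$. This proves the lemma.

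We arrange the next step so that it also serves for Theorem 3. For an integer $k\ge1$, let $\|\xi\|_k$ denote the largest of $k$ independent copies of $\|\xi\|$. Theorem 1 needs only $k=1$. For nonnegative integrable variables, write $U\preceq_\eta V$ if

$$\int_r^{r'}[\Pr\{U>x\}-\Pr\{V>x\}]\,dx\le\eta\qquad(0\le r<r'\le\infty).$$

The errors $\eta$ add along a chain of such relations. The relation holds if $E(U-V)^+\le\eta$, it holds with $\eta=0$ if $U$ is stochastically smaller than $V$, and it may be verified conditionally. It implies

$$EU\le EV+\eta,\qquad\Pr\{U>r+h\}\le\Pr\{V>r\}+\eta/h\quad(h>0).\tag{2.7}$$

Lemma 1 gives the relation in both directions between $|b+Y|$ and $|b+G|$, with twice the stated error. To see this, use each coordinate with both signs, and adjoin a constant coordinate equal to $r$ or $r'$.

For the moment let $\mathcal A$ be finite. Suppose that

$$L\ge\log(2k|\mathcal A|+1),\qquad L\ge\log n,\qquad\rho:=(L/n)^{1/3}\le\rho_0,\tag{2.8}$$

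where $\rho_0$ is a small absolute constant. Put $\eta=CL^{1/2}\rho\log^2(1/\rho)$ with $C$ large. Let $B_P$ be the centered Gaussian process with covariance $P(A\cap A')-P(A)P(A')$. By Lemma 1,

$$(n')^{1/2}\|P_{n'}-P\|_k\preceq_\eta\|B_P\|_k\qquad(n\le n'\le2n).\tag{2.9}$$

**LEMMA 2.** *Assume (2.8). For each $P$ there is a random distribution $Q$, carried by finitely many points drawn from $P$, with $\Pr\{\|Q-P\|>C\rho\}\le Cn^{-2}$, such that every estimator $T$ based on $n$ observations from $Q$ satisfies*

$$\|B_P\|_k\preceq_\eta n^{1/2}\|T-Q\|_k.$$

*Proof.* Let $s=\lceil n\rho\rceil$, so that $(L/s)^{1/2}\le\rho$. Let $\nu=n(1+C_1\rho)$ and $\mu=\nu/s$, with $C_1$ chosen below. Take $Z_1,\dots,Z_s$ with law $P$ and standard exponential variables $E_1,\dots,E_s$, all independent. Put

$$Q=\sum E_i\delta_{Z_i}\Big/\sum E_i,$$

where $\delta_z$ is the unit mass at $z$. The bound on $\|Q-P\|$ follows from (2.4), applied to $E_i-1$ and to $E_i(\delta_{Z_i}-P)$.

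We generate the observations as follows. Given the preceding variables, let $N_i$ be independent Poisson variables with means $(\mu-1)E_i$. List each $Z_i$ exactly $N_i$ times, in random order, and continue the list with further independent observations from $Q$. Apply $T$ to the first $n$ entries, which are a sample from $Q$.

Make $k$ independent copies of the whole construction. Let $\mathcal G$ be generated, in all copies, by the $Z_i$, the $N_i$, the random order, and the randomization of $T$.

The variables $M_i=N_i+1$ are independent and geometric with mean $\mu$, and are independent of the $Z_i$. Given $\mathcal G$, the variables $\Gamma_i=\mu E_i$ are independent gamma variables with shapes $M_i$ and scale one. Write $M=\sum M_i$, $\Gamma=\sum\Gamma_i$, and $\bar Q=M^{-1}\sum M_i\delta_{Z_i}$.

The tails of $M_i/\mu$ are exponential, uniformly in $\mu$. Hence, by (2.4), there is an event $\mathcal E\in\mathcal G$ of probability at least $1-Cn^{-2}$ on which, in every copy,

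$$|M/\nu-1|\le C\rho,\qquad\|\bar Q-P\|\le C\rho.$$

These constants do not depend on $C_1$. Choose $C_1$ large, and then $\rho_0$ small, so that $n+s\le M\le2n$ on $\mathcal E$. On this event $T$ is $\mathcal G$-measurable, and so is $b=n^{1/2}(\bar Q-T)$.

With new independent standard normal variables $g_i$, define

$$U=\nu^{-1/2}\sum\Gamma_i(\delta_{Z_i}-\bar Q),\qquad V=\nu^{-1/2}\sum M_i^{1/2}g_i(\delta_{Z_i}-\bar Q),$$

$$V'=s^{-1/2}\sum(M_i/\mu)^{1/2}g_i(\delta_{Z_i}-P).$$

We pass from $B_P$ to $n^{1/2}(Q-T)$ in five steps.

(i) The $s$ summands of $V'$ are independent, identically distributed and centered. They have exponential tails and the covariance of $B_P$. By Lemma 1, $\|B_P\|_k\preceq\|V'\|_k$ with error $CL^{1/2}\rho\log^2(1/\rho)$.

(ii) We have $V'-V=(\bar Q-P)\,\nu^{-1/2}\sum M_i^{1/2}g_i$. Hence $E\,1_{\mathcal E}\|V'-V\|_k\le C\rho L^{1/2}$. Also $E\,1_{\mathcal E^c}\|V'\|_k\le CL^{1/2}/n$, by (2.4). So $\|V'\|_k\preceq1_{\mathcal E}\|V\|_k$ with error $C\rho L^{1/2}$.

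The remaining steps are conditional on $\mathcal G$, on the event $\mathcal E$.

(iii) The vector $V$ is centered Gaussian. By Anderson's inequality [14], translating it cannot increase the probability of a symmetric convex set. Thus $\|V\|_k\preceq_0\|b+V\|_k$.

(iv) The vector $U$ is centered and has the covariance of $V$. Split each $\Gamma_i$ into $n$ independent gamma variables of shape $M_i/n$. This writes $U$ as $n^{-1/2}$ times a sum of $n$ independent, identically distributed, centered terms. Each coordinate of a term is bounded in absolute value by a gamma variable of shape $M/n\le2$. By Lemma 1, $\|b+V\|_k\preceq\|b+U\|_k$ with error $CLn^{-1/2}\log^2(1/\rho)$.

(v) We have

$$n^{1/2}(Q-T)=b+n^{1/2}(Q-\bar Q)=b+\frac{(n\nu)^{1/2}}{\Gamma}\,U.$$

By (2.4), $E\|U\|_k^2\le CL$, and the coefficient of $U$ is within $C\rho$ of one in all copies, except with probability $n^{-2}$. On the exceptional event use $\|Q-\bar Q\|\le1$ and the Schwarz inequality. Thus $\|b+U\|_k\preceq n^{1/2}\|Q-T\|_k$ with error $C\rho L^{1/2}$.

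Adding the five errors proves the lemma.

We now return to a countable class. Suppose $D=d+\log k\le n$, and put

$$K=\lceil n^2/D\rceil,\qquad L=C_0D\log(en/D).$$

We have $d\log(eK/d)\le CD\log(en/D)$ and $\log n\le D\log(en/D)$. Hence, if $C_0$ is large and $\rho\le\rho_0$, then (2.9) and Lemma 2 apply to every distribution carried by $K$ points: keep one member of $\mathcal A$ for each trace on those points. Moreover

$$L/n\le\eta n^{-1/2}\le C(D/n)^{5/6}\log^3(en/D).\tag{2.10}$$

Given any $P$, let $P'$ be the empirical distribution of $K$ observations from $P$. For $n\le n'\le2n$, draw $n'$ indices uniformly with replacement to form a sample from $P'$, with empirical distribution $P'_{n'}$. Replacing each repeated index by a fresh observation gives a sample from $P$.

The number of replacements is stochastically at most binomial $(n',n'/K)$, whose mean is at most $4D$. Its maximum over $k$ copies therefore has mean at most $CD$. Together with (2.3) this gives

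$$E\|(P_{n'}-P)-(P'_{n'}-P')\|_k\le CL/n,\qquad\Pr\{\|P'-P\|>\rho\}\le1/n.\tag{2.11}$$

Take $k=1$ and $n'=n$. If $\rho>\rho_0$, the right side of (1.2) is negative for large $C$, so assume $\rho\le\rho_0$. By (2.11) there is a realization of $P'$ with $\|P'-P\|\le\rho$ and

$$E_P\|P_n-P\|\le E_{P'}\|P_n'-P'\|+CL/n.$$

Apply (2.9) and Lemma 2 to this $P'$. They give

$$E_{P'}\|P'_n-P'\|\le E\|T-Q\|+2\eta n^{-1/2}.$$

We may assume $0\le T\le1$. The event that $Q$ lies outside the ball in (1.2) then contributes at most $Cn^{-2}$ to $E\|T-Q\|$, and (2.10) proves (1.2).

Taking suprema, we get

$$R_n\le R_n^*+C(d/n)^{5/6}\log^3(en/d)\qquad(d\le n).\tag{2.12}$$

With (2.2) this yields (1.1) for $d\le n$. For $d>n$, including $d=\infty$, (1.1) follows from $R_n\le1$ and $R_n^*\ge c$. Theorem 1 is proved.

**3. Proof of Theorem 2.** The class combines two features. Random signs, as in Derrida's random energy model [15], make the bias of a shrinkage estimator act like independent noise, so that it pays to shrink the light atoms of $P$. Thresholds make the error a sum of maxima of random walks, and such a maximum is reduced when $P$ has heavy atoms. Every $P$ loses in one of these two ways.

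Let the space consist of $J$ rows of $q$ ordered points each, and let $n=Jq$. We fix a large $q$ and then let $J\to\infty$. The letter $\omega$ denotes any quantity bounded by $Cq^{-1/2}\log^3q+o(1)$, uniformly in $P$.

Let $\mathcal B$ consist of the $(q+1)^J$ functions which, in each row, equal $1$ on an initial segment and $-1$ on the rest. For a real function $z$ on the space, put $h(z)=\max_{b\in\mathcal B}\langle z,b\rangle$. This is a sum over the rows. A row with partial sums $S_t$ contributes $\max_{0\le t\le q}(2S_t-S_q)\ge0$.

For Brownian motion $W$, the corresponding variable $\chi=\max_{t\le1}(2W_t-W_1)$ has density proportional to $x^2e^{-x^2/2}$ on $x>0$, by the reflection principle. Let $\Lambda(v)=\log E\exp(v^{1/2}\chi)$, and let $E_\theta$ denote expectation under the law tilted by $e^{\theta\chi}$. Integration by parts gives $E_\theta\chi=\theta+2E_\theta(1/\chi)$. Hence

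$$\Lambda'(\theta^2)=\tfrac12+\theta^{-1}E_\theta(1/\chi),$$

and $\Lambda$ is increasing and strictly concave. Put

$$v_0=\theta^2,\qquad x_0=E_\theta\chi,\qquad H=\theta x_0-\Lambda(v_0).$$

Since $x_0>\theta$ and $\Lambda(\theta^2)=\theta^2/2+O(\log\theta)$ for large $\theta$, we can fix an absolute $\theta$ such that

$$H/\theta\ge\Lambda(2)+1.\tag{3.1}$$

Let $I=\lceil e^{HJ}\rceil$, and let $\sigma_1,\dots,\sigma_I$ be independent, uniformly distributed sign functions on the space. The class $\mathcal A$ will consist of the sets $\{f=1\}$, where $f=\sigma_ib$ and $b\in\mathcal B$, for a suitable realization of the $\sigma_i$. We estimate the integrals $Pf$ instead of the probabilities $P\{f=1\}$. This doubles both $R_n$ and $R_n^*$, and is immaterial.

We first prove an inequality for a single row. Let its entries be independent centered normal variables with variances $v_y$, let $v=\sum v_y$, and let $h_0$ be its contribution to $h$. Then

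$$\log Ee^{h_0}\le\Lambda(v_0)+\Lambda'(v_0)(v-v_0)-c\sum_yv_y\min(1,v_y)^{1/2}.\tag{3.2}$$

Realize the partial sums as values of $W$ on a grid in $[0,v]$, and let $h_1=\max_{t\le v}(2W_t-W_v)$. Then $h_1\ge h_0\ge0$ and $\log Ee^{h_1}=\Lambda(v)$. If $v>2v_0$, strict concavity puts $\Lambda(v)$ at least $cv$ below the tangent at $v_0$, and (3.2) follows.

Suppose $v\le2v_0$. For a grid interval $[t,t+v_y]$, consider the following three events:

- The maximum of $W$ on $[0,t]$ is at most $W_t+v_y^{1/2}$.
- The maximum of $W$ on $[t+v_y,v]$ is at most $W_{t+v_y}+v_y^{1/2}$.
- The maximum of $W$ on $[t,t+v_y]$ exceeds both end values by at least $2v_y^{1/2}$.

They are independent, with probabilities at least $c(v_y/v)^{1/2}$, $c(v_y/v)^{1/2}$ and $c$. On their intersection the maximum of $W$ is attained inside this interval, and $h_1-h_0\ge v_y^{1/2}$. The intersections are disjoint for different $y$. Therefore

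$$e^{\Lambda(v)}-Ee^{h_0}\ge E(h_1-h_0)\ge c\sum v_y^{3/2}.$$

Since $\Lambda(v)\le\Lambda(2v_0)$, this and concavity prove (3.2).

*The risk of $P_n$.* By Hoeffding's inequality, with probability tending to one,

$$|\langle\sigma_ib,\sigma_{i'}b'\rangle|\le n\gamma\quad\text{for all }i\ne i'\text{ and }b,b'\in\mathcal B,\qquad\gamma=C(\log q/q)^{1/2}.\tag{3.3}$$

Assume (3.3), and let $P$ be uniform. Let $g,g^{(1)},\dots,g^{(I)}$ be independent standard normal vectors. Lemma 1, with $L=CJ\log q$, and then the Sudakov–Fernique comparison give

$$q^{1/2}R_n\ge\frac{E\max_f\langle g,f\rangle}{Jq^{1/2}}-\omega\ge(1-\gamma)^{1/2}\,\frac{E\max_ih(g^{(i)})}{Jq^{1/2}}-\omega.$$

The comparison applies because, by (3.3), the increments of $\langle g,\sigma_ib\rangle$ have variances at least those of $(1-\gamma)^{1/2}\langle g^{(i)},b\rangle$.

Each row contributes to $q^{-1/2}h(g^{(i)})$ an independent copy of $\chi-\Delta$. Here $\Delta$ is at most twice the largest oscillation of $W$ over $q$ intervals of length $1/q$, so $E\exp(q^{1/2}\Delta)\le Cq$. The expected maximum over $i$ of the sum of the $\Delta$'s is therefore at most $CJq^{-1/2}\log q$.

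The Cramér rate function of $\chi$ equals $H$ at $x_0$. Hence the maximum over $i$ of the average of the $\chi$'s tends to $x_0$ in probability. We conclude that

$$q^{1/2}R_n\ge x_0-\omega.\tag{3.4}$$

*The estimator.* Let $\alpha=aq^{-1/3}$, where $a$ is a small absolute constant chosen below. Use the first $n_1=\lceil\alpha n/10\rceil$ observations as a pilot sample. Put $u_y=0$ if the point $y$ appears in it, and $u_y=1$ otherwise. Let $\hat P$ be the empirical distribution of the other $n_2=n-n_1$ observations, and define

$$T(f)=\hat Pf-[\alpha\hat P(uf)],$$

where the bracket denotes truncation to the interval $[-q^{-1/2},q^{-1/2}]$.

It suffices to bound the risk when the masses $p_y$ of $P$ are multiples of $n^{-3}$, since rounding changes the risk by $O(1/n)$. Write $\lambda_y=np_y$. Then $Eu_y\le e^{-\alpha\lambda_y/10}$, so that

$$\lambda_yEu_y\le4/\alpha,\qquad\lambda_y^3Eu_y\le C/\alpha^3.\tag{3.5}$$

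The $u_y$ are negatively correlated. By (3.5) and Chebyshev's inequality, with probability $1-o(1)$ uniformly in $P$,

$$\sum u_y\lambda_y^2\le5n/\alpha.\tag{3.6}$$

Fix $P$ and $u$. Without truncation, the error of $T$ at $f$ is

$$(\hat P-P)((1-\alpha u)f)-\alpha P(uf).\tag{3.7}$$

To describe its Gaussian counterpart, put

$$z_y=\theta q^{-1/2}\big\{(1-\alpha u_y)(\lambda_yn/n_2)^{1/2}g_y-\alpha u_y\lambda_y\big\},\qquad\Psi(\sigma)=E\big(e^{h(\sigma z)}+e^{h(-\sigma z)}\big).$$

Let $\bar\Psi\ge1$ be the average of $\Psi(\sigma)$ over all sign functions $\sigma$. We claim that, on averaging over the pilot sample,

$$E\log\bar\Psi\le\log2+J(\Lambda(v_0)-c\alpha).\tag{3.8}$$

A random sign is the conditional mean of a centered normal variable of variance $\pi/2$, given the sign of that variable. Since $e^h$ is convex, $\bar\Psi/2$ is at most the expectation of $e^h$ at independent centered normal entries with variances

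$$v_y=Jv_0p_y\Big\{\frac n{n_2}(1-\alpha u_y)^2+\frac\pi2\alpha^2u_y\lambda_y\Big\}.$$

For large $q$ and $J$ we have $n/n_2\le1+\alpha/8$ and $v_y\ge v_0\lambda_y/(4q)$. Summing (3.2) over the rows therefore gives

$$\log\bar\Psi\le\log2+J\Lambda(v_0)+Jv_0\Lambda'(v_0)\sum p_ye_y,$$

$$e_y=\alpha/8+u_y(2\alpha^2\lambda_y-\alpha)-c_1\min(1,\lambda_y/q)^{1/2},$$

where $c_1>0$ does not depend on $a$.

If $\lambda_y\le1/(4\alpha)$, then $Eu_y\ge1-n_1p_y\ge1/2$, and $Ee_y\le-\alpha/8$. If $\lambda_y>1/(4\alpha)$, then (3.5) gives, for large $q$,

$$Ee_y\le9\alpha-c_1(4\alpha q)^{-1/2}=\alpha\,(9-\tfrac12c_1a^{-3/2}).$$

We choose $a$ so that this too is at most $-\alpha/8$. This proves (3.8).

*The choice of the signs.* For a pair $(P,u)$ satisfying (3.6), call the index $i$ *exceptional* if

$$\Psi(\sigma_i)\ge I\bar\Psi\qquad\text{or}\qquad\max_b|\alpha P(u\sigma_ib)|>\tfrac12q^{-1/2}.$$

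Otherwise call it *ordinary*. By (3.6) and Hoeffding's inequality, the second alternative has probability at most $2(q+1)^Je^{-J/(40\alpha)}$, which is at most $1/I$ for large $q$.

Let $\zeta_i=1$ for exceptional $i$, and $\zeta_i=\Psi(\sigma_i)/(I\bar\Psi)$ for ordinary $i$. These are independent variables in $[0,1]$ with $\sum E\zeta_i\le2$. Hence $\Pr\{\sum\zeta_i>J^2\}\le Ce^{-J^2}$.

There are at most $\exp(Cn\log n)$ pairs $(P,u)$. For large $J$ we can therefore fix the $\sigma_i$ so that (3.3) holds and, for every pair satisfying (3.6), there are at most $J^2$ exceptional indices and

$$\sum_{i\text{ ordinary}}\Psi(\sigma_i)\le J^2I\bar\Psi.\tag{3.9}$$

*The risk of $T$.* Condition on a pilot sample satisfying (3.6). Let $\Delta_1$ and $\Delta_2$ be the maxima of $|T(f)-Pf|$ over the functions $f=\sigma_ib$ with $i$ ordinary and exceptional, respectively.

By Hoeffding's inequality, $\max_f|\alpha(\hat P-P)(uf)|\le\frac12q^{-1/2}$ with probability $1-o(1)$. On this event no truncation occurs at an ordinary index, so the error there is (3.7).

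Apply Lemma 1 to (3.7). The resulting Gaussian process becomes $\langle z,f\rangle/(\theta Jq^{1/2})$ when an independent centered Gaussian term is added, and this addition can only increase the expected norm. By Jensen's inequality and (3.9),

$$q^{1/2}E\Delta_1\le\frac{\log(J^2I\bar\Psi)}{\theta J}+\omega.\tag{3.10}$$

At an exceptional index we use $|T(f)-Pf|\le|(\hat P-P)f|+q^{-1/2}$. Repeat the preceding argument with the entries $q^{-1/2}(\lambda_yn/n_2)^{1/2}g_y$ in place of $z_y$. Their variances sum to at most $2J$. By concavity of $\Lambda$,

$$q^{1/2}E\Delta_2\le J^{-1}\log\big(2J^2e^{J\Lambda(2)}\big)+1+\omega=\Lambda(2)+1+\omega.$$

By (3.1), this is also bounded by the right side of (3.10).

Changing one observation changes $\Delta_1$ and $\Delta_2$ by at most $4/n_2$, so their variances are $O(1/n)$. Hence (3.10) holds with $\max(\Delta_1,\Delta_2)$ in place of $\Delta_1$.

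We now average over the pilot sample. The loss is bounded, so the failure of (3.6) contributes $o(1)$. The logarithm in (3.10) is nonnegative for every $u$. Thus (3.8) gives

$$q^{1/2}R_n^*\le\frac{H+\Lambda(v_0)-c\alpha}\theta+\omega\le x_0-cq^{-1/3}+\omega.\tag{3.11}$$

For large $q$, and then large $J$, (3.4) and (3.11) give $R_n-R_n^*\ge cq^{-5/6}$ and $R_n^*\le x_0q^{-1/2}$. Letting $q\to\infty$ proves Theorem 2.

**4. Proof of Theorem 3.** We use the notation of §2, with $k=\lfloor1/\delta\rfloor$. The number $\vartheta=(1-\delta)^k$ lies between $1/4$ and $1/2$. By (2.1), $D/n\le C\epsilon^2$, so that $\rho\le\rho_0$ if $\epsilon_0$ is small. Put

$$r=\epsilon n^{1/2},\qquad u=C_2\epsilon^{1/3}\log^{3/2}(1/\epsilon).$$

By (2.10), if $C_2$ is large, both $\eta$ and $(2n)^{1/2}$ times the first bound in (2.11) are at most $u^2r$. We use (2.7) with $h=ur$. Each comparison then costs $ur$ in the level and $u$ in the probability.

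Let $P'$ be any distribution carried by $K$ points, and let $Q$ be given by Lemma 2 for $P'$. By (1.4), $\Pr\{n^{1/2}\|T-Q\|_k\le r\}\ge\vartheta$. Hence

$$\Pr\{\|B_{P'}\|_k\le(1+u)r\}\ge\vartheta-u.$$

The inequality of Latała and Oleszkiewicz [16] states the following. If a closed symmetric convex set has centered Gaussian measure $\Pr\{|g|\le x\}$, with $g$ standard normal, then its dilation by $t\ge1$ has measure at least $\Pr\{|g|\le tx\}$. Since $u$ is small and $1/4\le\vartheta\le1/2$, we obtain

$$\Pr\{\|B_{P'}\|_k\le(1+Cu)r\}\ge\vartheta+2u.$$

For $n\le n'\le2n$, (2.9) now gives

$$\Pr\{(n')^{1/2}\|P'_{n'}-P'\|_k\le(1+Cu)r\}\ge\vartheta+u.$$

Thus a single copy satisfies the inequality with probability at least $(\vartheta+u)^{1/k}$, whatever $P'$ may be. The last display therefore remains true when each copy has its own independent random $P'$. By (2.11), for every $P$,

$$\Pr\{(n')^{1/2}\|P_{n'}-P\|_k\le(1+Cu)r\}\ge\vartheta.$$

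Taking $k$th roots, we see that $P_{n'}$ satisfies (1.4) when $(1+Cu)^2n\le n'\le2n$. If $n'>2n$, apply this with $\lceil n'/2\rceil$ in place of $n$, letting $T$ ignore the extra observations. This proves Theorem 3.

**5. Proof of Theorem 4.** The first assertion follows from (2.2) and (2.12). It remains to find the asymptotic form of $R_n$.

For a finitely supported $P$ in $m$-space, with masses $p_y$, put

$$W_P(A)=\sum_{y\in A}p_y^{1/2}g_y,\qquad w(P)=E\sup_AW_P(A),\qquad\kappa=\sup_{m,P}\frac{w(P)}{m^{1/2}},$$

where $A$ runs over the orthants. We may take $B_P(A)=W_P(A)-P(A)W_P(\mathbb R^m)$. The variables $\sup W_P$ and $\sup(-W_P)$ have the same mean, and variances at most one. Hence

$$\big|E\|B_P\|-w(P)\big|\le2.\tag{5.1}$$

Let $P_0$ be finitely supported in $m_0$-space, and translated so that all its coordinates are positive. Divide $Jm_0$ coordinates into $J$ blocks. Choose a block at random, fill it with an observation from $P_0$, and set all other coordinates equal to zero. Call the resulting distribution $P^J$. An orthant can select its traces on the $J$ parts independently, so

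$$w(P^J)=J^{1/2}w(P_0).\tag{5.2}$$

To bound $\kappa$ above we use the first-crossing argument of [1], in its Gaussian form. Increase the first coordinate of the corner until some orthant has $W_P>r$, where $r>0$, and then extend that orthant to infinity in this coordinate. The increment is conditionally symmetric, so the value remains above $r$ with probability at least $1/2$. Doing this for each coordinate in turn gives

$$\Pr\{\sup W_P>r\}\le2^me^{-r^2/2}.$$

Hence $w(P)\le(2m\log2)^{1/2}+C$. Applying this to $P^J$ and letting $J\to\infty$ gives $\kappa^2\le2\log2$.

For the lower bound we use the example of [1], the uniform distribution on the segment $x_1+x_2=1$, approximated by equally spaced points. The traces of the orthants are the intervals. So $w$ tends to

$$E\max_{0\le s\le t\le1}(W_t-W_s)=E\max_{t\le1}|W_t|=(\pi/2)^{1/2},$$

and $\kappa^2\ge\pi/4$.

Now let $m\to\infty$ and $m/n\to0$. By (2.9)–(2.11) with $k=1$, and (5.1),

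$$n^{1/2}R_n\le\kappa m^{1/2}+2+C\eta=(\kappa+o(1))m^{1/2}.$$

Conversely, fix $P_0$ and take $P^J$ with $J=\lfloor m/m_0\rfloor$, setting any remaining coordinates equal to zero. The orthants have $e^{O(m)}$ traces on its support. Lemma 1, with $L=O(m)$, together with (5.1) and (5.2), gives

$$n^{1/2}R_n\ge J^{1/2}w(P_0)-o(m^{1/2}).$$

Taking the supremum over $m_0$ and $P_0$ shows that $R_n\sim\kappa(m/n)^{1/2}$. By the first assertion the same is true of $R_n^*$, and Theorem 4 is proved.
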